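# Deterministic (1+ε)-Clustering in High-Dimensional Dynamic Streams Takes $k^{\Theta(1/\epsilon^2)}$ Space for Small ε and Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized algorithms can maintain a coreset for $k$-means or $k$-median under insertions and deletions in space nearly linear in $k$. Without deletions, deterministic algorithms need only space polynomial in $k$, $d$ and $1/\epsilon$. We show that no such bound holds for deterministic algorithms with deletions.

Fix $z\ge1$, a sufficiently small $\epsilon$, and $k\ge 2^{1/\epsilon}$. In dimension $k$, every deterministic one-pass algorithm for $(k,z)$-clustering of a dynamic multiset needs $k^{\Omega(1/\epsilon^2)}$ bits. The bound is unconditional. It holds whether the output is an $\epsilon$-coreset, a $(1+\epsilon)$-approximate center set, or just a $(1+\epsilon)$-approximation of the optimal cost. A non-explicit linear sketch, for points and centers on a grid, matches the exponent up to a constant factor. The main ingredient is a family of DNF formulas with sublinear width, linear approximate degree, and a constant gap between satisfying and hard unsatisfying inputs.

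We also give a conditional result for static data. If random CNF formulas with arbitrary polynomial density have no polynomial-size nonuniform refutations, then coresets consisting of $\mathrm{poly}(k/\epsilon)$ input points cannot be built in deterministic polynomial time.

## 1 Introduction

Large datasets are usually clustered through a small summary. Given a multiset $U\subset\mathbb R^d$, an integer $k$ and a constant $z\ge1$, the $(k,z)$-clustering problem asks for a set $C$ of at most $k$ centers minimizing
$$\mathrm{cost}_z(U,C)=\sum_{x\in U}\min_{c\in C}\|x-c\|_2^z .$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. The standard summary is a coreset.

**Definition 1.1 ($\epsilon$-Coreset).** A set $Q$ with weights $w\ge0$ is an $\epsilon$-coreset of $U$ if, for every admissible set $C$ of at most $k$ centers,
$$\sum_{x\in Q}w(x)\min_{c\in C}\|x-c\|_2^z\in(1\pm\epsilon)\,\mathrm{cost}_z(U,C).$$

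Deng, Song, Wang and Yang [DSWY22] used random sketches to build coresets in time $\widetilde O(nd+nk)$. They left two directions open: lower bounds, and data that changes over time. For randomized algorithms the outcome is favorable. The $nk$ term can be removed [DSS24], and insertions and deletions can be handled in space nearly linear in $k$ [BFL+17, HSYZ18].

All of these algorithms use randomness. Whether clustering summaries need it is a recurring question [MS18, Fel20], stated as Question 1.2 in [CSS23]. For changing data it reads as follows.

> *Can a deterministic algorithm maintain a coreset, or even a near-optimal clustering, under insertions and deletions in space polynomial in $k$, $d$ and $1/\epsilon$?*

We answer this question negatively and determine the exponent of $k$ up to a constant factor.

### 1.1 Related Works

[BFL+17] and [HSYZ18] give randomized coresets for $k$-median and $k$-means in dynamic streams over a grid of side $\Delta$. Their space is $\widetilde O(k)\cdot\mathrm{poly}(d,\log\Delta,1/\epsilon)$. Known lower bounds for coresets [CLSS22, HLW24, HHLX26, ZTHH24] concern the size of a static summary. They are therefore polynomial in $k$, $d$ and $1/\epsilon$.

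[CSS23] construct deterministic coresets, in a slightly more general format, with $O(k^2\log^2k\cdot\epsilon^{-O(z)})$ points. Their running time has the term $2^{k\log^3k\cdot\epsilon^{-O(z)}}$. By merge-and-reduce, they obtain a deterministic algorithm with polynomial space for insertion-only streams.

[Gan08, LNW14, AHLW16] reduce streaming algorithms with deletions to linear sketches, using very long streams. [KP20] show that such reductions can fail for short streams. [HLY19] obtain short reductions for modular updates by combining many rounds of updates, and we use the same idea.

[BT17] amplify approximate degree by composing with OR gates and compressing the resulting sparse input. [She22] obtains constant-width DNFs on $L$ variables with approximate degree $\Omega(L^{1-\delta})$. With the pattern matrix method [She11], these formulas give a rank bound with exponent $\Omega_\delta(\epsilon^{-2+2\delta})$ for maxima of inner products. We recall this route from work of Jayaram and coauthors on multi-vector retrieval, and claim no novelty for it. Reaching the exponent $\epsilon^{-2}$ takes a new family of formulas.

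| References | Objective | Deletions | Deterministic | Space |
|---|---|---|---|---|
| [BFL+17] | $k$-median | yes | no | $k\cdot\mathrm{poly}(1/\epsilon)$ |
| [HSYZ18] | $k$-means | yes | no | $k\cdot\mathrm{poly}(1/\epsilon)$ |
| [CSS23] | $(k,z)$ | no | yes | $k^2\cdot\mathrm{poly}(1/\epsilon)$ |
| Theorem 4.2 | $(k,z)$ | yes | yes | at least $k^{\Omega(1/\epsilon^2)}$ |
| Theorem 4.3 | $(k,z)$ | yes | yes | at most $(k/\epsilon)^{O(1/\epsilon^2)}$ |

*Table 1. Upper bounds omit logarithms and factors polynomial in $d$. The lower bound is for small $\epsilon$, $k\ge2^{1/\epsilon}$ and $d=k$.*

### 1.2 Our Contribution

Our first result uses no complexity assumption and allows unlimited running time.

**Theorem 1.2 (Informal Version of Theorem 4.2).** Let $\epsilon$ be sufficiently small and $k\ge2^{1/\epsilon}$. A deterministic one-pass algorithm that $(1+\epsilon)$-approximates $(k,z)$-clustering of a dynamic multiset in dimension $k$ needs $k^{\Omega(1/\epsilon^2)}$ bits. This holds already for streams of length $k^{1/\epsilon^2}$.

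Our second result shows that the exponent has the right order.

**Theorem 1.3 (Informal Version of Theorem 4.3).** For points and centers on a grid of side $O(\Delta)$, there is a fixed linear sketch with $(k/\epsilon)^{O(1/\epsilon^2)}\mathrm{poly}(d,\log\Delta)$ counters that determines an $\epsilon$-coreset of every dataset.

Our last result concerns running time on static data.

**Theorem 1.4 (Informal Version of Corollary 5.3).** Assume that random CNF formulas have no short nonuniform refutations (Hypothesis 5.1). Then no deterministic polynomial-time algorithm builds coresets of $\mathrm{poly}(k/\epsilon)$ input points. Under the exponential form of the hypothesis, time $2^{k^{1-\delta}}\mathrm{poly}(nd)$ does not suffice for any $\delta>0$.

**Remark 1.5.** We have not optimized constants. The constant in the exponent of Theorem 1.2 and the threshold on $\epsilon$ are both extremely small.

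## 2 Deterministic Streams and Approximate Rank

In this section we define the model and reduce space lower bounds to linear algebra.

### 2.1 Formulation of the Dynamic Clustering Problem

Let $G=\{-\Delta,\dots,\Delta\}^d$. A stream inserts and deletes single copies of points of $G$, and never deletes an absent point. Its final multiset is $U$. As in [BFL+17, HSYZ18], the admissible centers are the points of $G$. We write $\mathrm{OPT}$ for the least cost of $k$ such centers.

A deterministic algorithm with $S$ bits is an automaton with at most $2^S$ states. Its output is an arbitrary function of its final state. We consider three tasks.

- **Centers:** output at most $k$ points of $\mathbb R^d$ with cost at most $(1+\epsilon)\mathrm{OPT}$.
- **Value:** output a number in $[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$.
- **Coreset:** output an $\epsilon$-coreset of $U$.

### 2.2 From Memory to Rank

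An algorithm with few states confuses many insertion sequences. Sums of many such confusions fill out an almost convex set, which is large in all but about $S$ directions. Deletions then remove the common part of two confused datasets and expose their difference.

**Lemma 2.1 (Memory Bounds Rank).** Let $|X|=n$, $\mathcal G\subseteq[0,1]^X$ and $\xi>0$. Consider an automaton with at most $2^S$ states that reads streams over $X$. Suppose that whenever two streams of length at most $162n^8$ reach the same state, their multiplicity vectors $u,u'$ satisfy
$$\langle f,u\rangle\le(1+\xi)\langle f,u'\rangle\quad\text{for all }f\in\mathcal G .$$
Then some subspace $V\subseteq\mathbb R^X$ of dimension at most $S+1$ is within $\ell_\infty$-distance $2\xi$ of every $f\in\mathcal G$.

*Proof.* See Appendix B.3. ∎

## 3 Hidden Certificate Construction

In this section we build the combinatorial object behind the hard instance.

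### 3.1 Formulation of Hidden Certificates

**Definition 3.1 (Scheme).** An $(L,s,D)$-scheme, with $s\le L$, consists of:

- a nonempty family $\mathcal F$ of subsets of $[L]$, each of size at most $s$, called certificates;
- random sets $Z^0,Z^1\subseteq[L]$ such that $Z^0\cap I$ and $Z^1\cap I$ have the same law whenever $|I|<D$.

The score of a set $Z$ is $a(Z)=\max_{F\in\mathcal F}|F\cap Z|$. The advantage of the scheme is $(\mathbb E\,a(Z^1)-\mathbb E\,a(Z^0))/s$.

The second condition is bounded indistinguishability in the sense of [BIVW16]. In Section 4, a scheme with advantage near $1$ gives accuracy $\epsilon\approx\sqrt{s/L}$ and space $k^{\Omega(D/s)}$. We therefore want $s\ll L$ together with $D=\Omega(L)$.

### 3.2 Hiding Short Certificates from Linearly Many Coordinates

**Theorem 3.2 (Linear Hiding).** There is an absolute constant $K$ such that, for every sufficiently large integer $t$, there is an $(L,s,D)$-scheme with advantage at least $0.98$ and
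$$D=L/K,\qquad t/2<L/s\le t,\qquad 2^{40}\le s\le\sqrt t,\qquad|\mathcal F|\le e^s .$$

*Proof.* See Appendix C. ∎

The construction repeats one step. Each coordinate is replaced by an OR of many options, which makes it $M$ times harder to read. Only $O(\sqrt M)$ options per coordinate are switched on, on average. We record all of them in one shared Bloom filter [Blo70].

The length grows by little more than $\sqrt M$, while expansion makes $D$ grow by $M/4$. So $D/L$ increases. We let $M$ decrease from step to step, so that the errors are summable and $D/L$ reaches a constant.

**Remark 3.3.** The predicate $a(Z)\ge s/2$ is a monotone DNF of width $O(L^{1/3})$. Its acceptance probabilities on $Z^1$ and $Z^0$ differ by at least $0.96$. Hence its approximate degree is at least $D=\Omega(L)$.

## 4 Space Complexity of Deterministic Clustering

In this section we turn the scheme into a point set and give the matching sketch.

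### 4.1 Hard Points and Center Sets

Fix $z\ge1$. Let $\epsilon\le\epsilon_0(z)$ be sufficiently small and let $k\ge2^{1/\epsilon}$. Take the scheme of Theorem 3.2 with $t=\lfloor(1000\epsilon)^{-2}\rfloor$, and put
$$N=\lceil k^{1/(2s)}\rceil,\qquad\lambda=\lceil4\sqrt{L/s}\,\rceil .$$

We use distinct standard basis vectors $e_{i,v,\beta}$ for $i\in[L]$, $v\in[N]$, $\beta\in\{0,1\}$, together with $e'_1,\dots,e'_s$ and $e_*$. The set $X$ consists of the $n=(2N)^L$ points
$$x=\sum_{i\in[L]}e_{i,v_i,\beta_i}.$$
For a table $\sigma:[L]\times[N]\to\{0,1\}$, the set $C_\sigma$ consists of the centers
$$\pm\lambda\Big(\sum_{i\in F}e_{i,v_i,1\oplus\sigma(i,v_i)}+\sum_{j\le s-|F|}e'_j\Big),\qquad F\in\mathcal F,\quad v\in[N]^F .$$

Since $k^{1/s}\ge2^{1000}$, we have $|C_\sigma|\le2(2e)^s\sqrt k\le k-2$ and $n\le k^t$. The dimension $2NL+s+1$ and the coordinate $\lambda$ are both at most $k$.

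Define the normalized cost vector
$$f_\sigma(x)=\mathrm{dist}(x,C_\sigma)^z/(L+\lambda^2s)^{z/2}\in[0,1].$$

**Lemma 4.1 (Rank of the Cost Vectors).** If a subspace $V\subseteq\mathbb R^X$ is within $\ell_\infty$-distance $20\epsilon$ of every $f_\sigma$, then $\dim V\ge\epsilon^2k^{t/(4K)}$.

*Proof.* See Appendix B.2. ∎

### 4.2 A Matching Sketch

The sketch keeps histograms of short distance-sensitive hashes. The ideas come from [KOR00, RL09, DHJ+24].

**Algorithm 1 (Linear Sketch).**

1. For each scale $r_j=(1+\epsilon)^j\le2\Delta\sqrt d$, $j\ge0$, fix a list of maps $h:G\to\{\pm1\}^m$ as in Appendix D. Here $m=O(\epsilon^{-2}\log(k/\epsilon))$.
2. Keep one counter for each map $h$ and each string in $\{\pm1\}^m$.
3. When $x$ is inserted or deleted, add $+1$ or $-1$ to the counter $(h,h(x))$, for every $h$.
4. At the end, find any multiset $U'\subset G$ with the same counters, and solve the task on $U'$.

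### 4.3 Lower and Upper Bounds

**Theorem 4.2 (Lower Bound).** There is an absolute constant $c>0$ such that the following holds for $z\ge1$, $\epsilon\le\epsilon_0(z)$ and $k\ge2^{1/\epsilon}$. Let $d=k$ and $\Delta=2k$. Every deterministic algorithm that solves Centers, Value or Coreset on all streams of length at most $k^{1/\epsilon^2}$ uses at least $k^{c/\epsilon^2}$ bits.

*Proof.* See Appendix B.1. ∎

**Theorem 4.3 (Upper Bound).** Fix $z\ge1$. For all $k,d\ge1$, $\Delta\ge2$ and $\epsilon\in(0,0.1)$, there is a fixed linear sketch that solves all three tasks on every stream. It has
$$(k/\epsilon)^{O_z(1/\epsilon^2)}(d\log\Delta)^{O_z(1)}$$
counters, each an integer between $0$ and the current number of points.

*Proof.* See Appendix D. ∎

In the setting of Theorem 4.2, the two bounds give $k^{\Theta_z(1/\epsilon^2)}$ bits.

## 5 Running Time on Static Data

Without deletions, small deterministic summaries exist, and the question is how fast they can be found.

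A random $t$-CNF has independent clauses, each with $t$ distinct uniform variables and uniform signs. A *refuter* is a nondeterministic circuit that rejects every satisfiable formula and accepts a random formula with probability at least $1/2$.

**Hypothesis 5.1.** For every integer $A\ge1$ there is $t\ge2$ such that random $t$-CNFs with $k$ variables and $k^{A+1}$ clauses have no family of polynomial-size refuters. In the *exponential form*, for every $A$ and $\delta\in(0,1)$ there is $t$ for which they have no family of refuters of size $2^{O(k^{1-\delta})}$.

This is a nondeterministic, nonuniform, polynomial-density variant of Feige's hypothesis [Fei02], in the spirit of [Rud97]. It is unproved. It agrees with the sum-of-squares lower bounds of [KMOW17] and the witnesses of [FKO06, GKM22].

**Theorem 5.2 (Coresets Give Refutations).** Fix $z\ge1$ and integers $A\ge1$, $t\ge2$. Let $\epsilon=2^{-t}/(5(t+1))$. Suppose a deterministic algorithm takes any multiset of $n=k^{A+1}$ points in $\{0,1\}^{2k}$ and, in time $T(k)\ge n$, outputs an $\epsilon$-coreset of at most $k^A$ input points. Then, for all large $k$, random $t$-CNFs with $k$ variables and $n$ clauses have a refuter of size $\mathrm{poly}(T(k))$.

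*Proof.* See Appendix E. ∎

**Corollary 5.3.** Under Hypothesis 5.1, for every $A$ there is a constant $\epsilon>0$ such that $\epsilon$-coresets of $k^A$ input points cannot be built in deterministic polynomial time. Under the exponential form, for every $A$ and $\delta\in(0,1)$ there is a constant $\epsilon>0$ for which time $2^{k^{1-\delta}}\mathrm{poly}(nd)$ does not suffice.

The proof uses a popular summary as advice, as in [FS11]. Nondeterministic assumptions were used to rule out deterministic algorithms for range avoidance in [ILW23, CL24, RWZ26].

## 6 Conclusion

For small $\epsilon$ and large $k$, deterministic clustering in high-dimensional dynamic streams takes $k^{\Theta(1/\epsilon^2)}$ space. For $k$-means and $k$-median, allowing randomness or forbidding deletions reduces the exponent to an absolute constant.

Three limitations remain. Our lower bound does not cover $k<2^{1/\epsilon}$. Our sketch is non-explicit and is decoded by exhaustive search. For static data in polynomial time, we show only conditionally that the exponent of $k$ is unbounded, and we do not determine its dependence on $\epsilon$.

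# Appendix

**Roadmap.** Appendix A lists notation and standard inequalities. Appendix B proves the lower bound from Theorem 3.2, and Appendix C proves Theorem 3.2. Appendix D analyzes the sketch. Appendix E proves the static result.

## A Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. We identify sets with their indicator vectors and put $\chi_I(y)=(-1)^{\sum_{i\in I}y_i}$. The orthogonal projection onto $V$ is $\Pi_V$. We use three standard inequalities.

- **Chernoff.** For $x>np$, $\Pr[\mathrm{Bin}(n,p)\ge x]\le(enp/x)^x$.
- **Hoeffding–McDiarmid.** Suppose a function of $n$ independent variables changes by at most $1$ when one variable changes. Then each one-sided deviation by $x$ from its mean has probability at most $e^{-2x^2/n}$.
- **Gaussian concentration.** A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\kappa^2)}$.

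## B Proof of the Lower Bound

### B.1 Main Result

*Proof of Theorem 4.2.* An $\epsilon$-coreset determines $(1+3\epsilon)$-approximate centers. After adjusting $c$ and $\epsilon_0$, it therefore suffices to treat Centers and Value.

Use the instance of Section 4.1, and let $T=162n^8$. From an algorithm with $S$ bits, build an automaton over $X$. It applies each update of $x$ to both $x$ and $-x$, and it also counts the current number of points. On streams of length at most $T$ it uses $S+O(\log T)$ bits.

We claim that this automaton satisfies the hypothesis of Lemma 2.1 with $\xi=10\epsilon$ and $\mathcal G=\{f_\sigma\}$. Given the claim, Lemmas 2.1 and 4.1 yield
$$S+O(\log T)\ge\epsilon^2k^{t/(4K)}.$$
Since $\log T=O(t\log k)$, the theorem follows.

Suppose the claim fails. Then two streams reach the same state with symmetric multisets $P,P'$ of equal size, and some $C=C_\sigma$ satisfies
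$$\mathrm{cost}_z(P,C)>(1+10\epsilon)\,\mathrm{cost}_z(P',C).$$
We append the same insertions to both streams and show that no output is correct for both.

*Choosing a threshold.* Data points have norm $\sqrt L$. Centers in $C$ have norm between $4\sqrt L$ and $5\sqrt L$. So every data point is at distance between $3\sqrt L$ and $6\sqrt L$ from $C$. Also $L\ge st/2\ge\epsilon^{-2}$.

It follows that $\mathrm{cost}_z(P',C)\ge|P|L^{z/2}\ge1/\epsilon$. Hence there is an integer $B\ge0$ such that $\theta=|P|L^{z/2}+B$ lies between $1+3\epsilon$ and $1+4\epsilon$ times $\mathrm{cost}_z(P',C)$. Then
$$\mathrm{cost}_z(P,C)>(1+\epsilon)^2\theta,\qquad\theta>(1+\epsilon)^2\,\mathrm{cost}_z(P',C).\tag{1}$$

*The appended points.* Let $o=ke_*$ and
$$\Gamma=C\cup\{(k+j)e_*:1\le j\le k-1-|C|\}.$$
Then $|\Gamma|=k-1$ and $\mathrm{dist}(o,\Gamma)=1$. Put $\zeta=\epsilon/(2z)$. Insert $B$ copies of $o$, and $H=\lceil3\theta/\zeta^z\rceil$ copies of every point of $\Gamma$. For small $\epsilon$, each stream now has length at most $k^{8t+3}\le k^{1/\epsilon^2}$.

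Let $R$ be either $P$ or $P'$, and let $\mathrm{OPT}_R$ be the optimum of its extended instance. The center sets $\Gamma\cup\{0\}$ and $\Gamma\cup\{o\}$ show that
$$\mathrm{OPT}_R\le\min\{\theta,\mathrm{cost}_z(R,C)\}.\tag{2}$$

*Only one center is free.* Consider a solution of cost at most $2\theta$. By the choice of $H$, it has a center within $\zeta$ of each point of $\Gamma$. These $k-1$ centers are distinct because $\zeta<1/2$. Call the remaining center $y$, choosing it arbitrarily if there is none.

Move the $k-1$ centers onto $\Gamma$. Every input point outside $\Gamma$ is at distance at least $1$ from $\Gamma$. So the cost grows by a factor of at most $(1-\zeta)^{-z}\le1+\epsilon$. There are two cases for the solution $\Gamma\cup\{y\}$.

- *Case $\|y-o\|<1$.* Then $y$ and $\Gamma\setminus C$ are at distance more than $k-1>6\sqrt L$ from $R$. The cost is at least $\mathrm{cost}_z(R,C)$.
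- *Case $\|y-o\|\ge1$.* The copies of $o$ pay $B$. Each pair $\pm x$ in $R$ pays at least $2L^{z/2}$. Indeed, a point served by $\Gamma$ pays at least $(3\sqrt L)^z$, and otherwise $\|x-y\|^z+\|x+y\|^z\ge2\|x\|^z$. The cost is at least $\theta$.

*The contradiction.* For Centers, the common output gives one set $\Gamma\cup\{y\}$ of cost at most $(1+\epsilon)^2\mathrm{OPT}_R$ on both instances. By (1) and (2), the first case is impossible for $P$ and the second is impossible for $P'$.

For Value, apply the two cases to an optimal solution for $P$. With (1) and (2), this gives $\mathrm{OPT}_P\ge\theta/(1+\epsilon)>(1+\epsilon)\mathrm{OPT}_{P'}$. So no number is correct for both. ∎

### B.2 Rank of the Cost Vectors

The last part of this proof is the pattern matrix calculation of [She11].

*Proof of Lemma 4.1.* For $x=\sum_ie_{i,v_i,\beta_i}$, define $y=y(x,\sigma)\in\{0,1\}^L$ by $y_i=\beta_i\oplus\sigma(i,v_i)$. For fixed $\sigma$ and uniform $x$, the vector $y$ is uniform.

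Among the centers built from $F$, the largest inner product with $x$ is $\lambda|F\cap y|$. It is attained by using the addresses $v_i$ of $x$. Therefore
$$f_\sigma(x)=\varphi(a(y)/s),\qquad\varphi(q)=(1-\gamma q)^{z/2},\qquad\gamma=\frac{2\lambda s}{L+\lambda^2s}.$$

From $4\sqrt{L/s}\le\lambda\le5\sqrt{L/s}$ we get $0.3/\sqrt t\le\gamma\le1/\sqrt t$. For small $\epsilon$, the function $-\varphi'$ lies between $0.9z\gamma/2$ and $1.1z\gamma/2$ on $[0,1]$.

The advantage bound implies $\mathbb E\,a(Z^1)\ge0.98s$ and $\mathbb E\,a(Z^0)\le0.02s$. Hence
$$\mathbb E\,\varphi(a(Z^0)/s)-\mathbb E\,\varphi(a(Z^1)/s)\ge0.4\gamma\ge120\epsilon.\tag{3}$$

In this proof, inner products and 2-norms on $\mathbb R^X$ use the uniform probability measure. Put
$$\psi(y)=\Pr[Z^0=y]-\Pr[Z^1=y],\qquad\Psi_\sigma(x)=2^L\psi(y(x,\sigma)).$$
Then $\mathbb E_x|\Psi_\sigma(x)|\le2$, and (3) says that $\langle\Psi_\sigma,f_\sigma\rangle\ge120\epsilon$.

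Choose $g_\sigma\in V$ with $\|g_\sigma-f_\sigma\|_\infty\le20\epsilon$. Then $\langle\Psi_\sigma,g_\sigma\rangle\ge80\epsilon$ and $\|g_\sigma\|_2\le2$. So
$$\|\Pi_V\Psi_\sigma\|_2\ge40\epsilon\quad\text{for every }\sigma.\tag{4}$$

Write $2^L\psi=\sum_Ic_I\chi_I$. We have $|c_I|\le2$, and indistinguishability gives $c_I=0$ for $|I|<D$. For a fixed $g\in\mathbb R^X$, let $g_I(v_I)=\mathbb E[g(x)\chi_I(\beta)\mid v_I]$. Then
$$\langle\Psi_\sigma,g\rangle=\sum_Ic_IN^{-|I|}\sum_{v_I}(-1)^{\sum_{i\in I}\sigma(i,v_i)}g_I(v_I).$$

Distinct pairs $(I,v_I)$ give orthogonal characters of a uniform table $\sigma$. Thus
$$\mathbb E_\sigma\langle\Psi_\sigma,g\rangle^2=\sum_Ic_I^2N^{-|I|}\,\mathbb E\,g_I^2\le4N^{-D}\|g\|_2^2,$$
where the last step uses Jensen's inequality and Parseval's identity in $\beta$.

Summing over an orthonormal basis of $V$ and using (4) gives $1600\epsilon^2\le4N^{-D}\dim V$. Finally, $N^D\ge k^{D/(2s)}\ge k^{t/(4K)}$. ∎

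### B.3 Memory Bounds Rank

*Proof of Lemma 2.1.* Let $m=81n^7$ and $\tau=1/(9n^2)$.

*Collecting collisions.* Let $q_0$ be the initial state. In round $j\in[m]$, consider inserting each set $w\in\{0,1\}^X$, in a fixed order, starting from $q_{j-1}$. Some state $q_j$ is reached by a family $\mathcal A_j$ of at least $2^{n-S}$ sets.

Take any $w_j,w'_j\in\mathcal A_j$, and let $v=\sum_j(w_j-w'_j)$. Both insertion sequences reach $q_m$. From both, delete the coordinatewise minimum of $\sum_jw_j$ and $\sum_jw'_j$.

The resulting streams have length at most $2nm=162n^8$ and reach the same state. They leave the multisets $v_+$ and $(-v)_+$. By hypothesis,
$$\langle f,v\rangle\le\xi\|v\|_1\quad\text{for all }f\in\mathcal G.\tag{5}$$

Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of the uniform law on $\mathcal A_j$. Put $\Sigma=\frac1m\sum_j\Sigma_j$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $\tau$.

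*$V$ approximates $\mathcal G$.* Take $\eta\perp V$ with $\|\eta\|_1=\tau/\sqrt n$. There is $\alpha$ with $\Sigma\alpha=\eta$ and $\|\alpha\|_1\le\sqrt n\|\eta\|_2/\tau\le1$.

Draw all $w_j,w'_j$ independently. Let $w'_j$ be uniform on $\mathcal A_j$. Let $w_j$ have density $1+\langle\alpha,w-\mu_j\rangle\ge0$ with respect to that uniform law. Then $\mathbb E[w_j-w'_j]=\Sigma_j\alpha$, so $\mathbb Ev=m\eta$.

Each coordinate of $v$ has variance at most $m$. Taking expectations in (5) and dividing by $m$ gives
$$\langle f,\eta\rangle\le\xi\big(\|\eta\|_1+n/\sqrt m\big)=2\xi\|\eta\|_1 .$$
By scaling, this holds for all $\eta\perp V$. By $\ell_1$–$\ell_\infty$ duality, $f$ is within distance $2\xi$ of $V$.

*$V$ has small dimension.* Let $r=\dim V$. The trace of $\Sigma$ on $V$ is at most $n\tau$, so the same holds for some $\Sigma_j$. By Markov's inequality, at least half of the sets $w\in\mathcal A_j$ satisfy $\|\Pi_V(w-\mu_j)\|_2^2\le2n\tau$. Any two of these satisfy
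$$\|\Pi_V(w-w')\|_2\le2\sqrt{2n\tau}<1/\sqrt n.\tag{6}$$

In an $n\times r$ basis matrix of $V$, choose rows $x_1,\dots,x_r$ with the largest absolute determinant. By Cramer's rule, $V$ has a basis with $g_i(x_l)=\mathbf 1[i=l]$ and $\|g_i\|_\infty\le1$.

If distinct $w,w'$ agree outside these $r$ coordinates, then $|\langle g_i,w-w'\rangle|=1$ for some $i$. Since $\|g_i\|_2\le\sqrt n$, such a pair violates (6). Therefore $2^{n-S}/2\le2^{n-r}$, that is, $r\le S+1$. ∎

## C Correctness of the Hidden Certificate Construction

### C.1 Main Result

*Proof of Theorem 3.2.* Let $u_j=2^{10+j}$ for $j\ge1$, and let $U_J=\prod_{j\le J}u_j$. Choose a power of two $K$ such that
$$K\prod_{i<j}(u_i/4)\ge u_j^{57}\quad\text{for all }j\ge1.\tag{7}$$
This is possible because the product grows like $2^{\Omega(j^2)}$.

Given a large $t$, choose $J\ge1$ with $U_J^9\le t<U_{J+1}^9$. Put $L_0=K\prod_{j\le J}(u_j/4)$. Choose $s_0$ so that $L_0/s_0$ is the largest power of two not exceeding $t/U_J^9$. This ratio is below $u_{J+1}^9$, and $L_0\ge u_{J+1}^{57}$ by (7). So $s_0$ is an integer with $u_J^2\le s_0\le L_0$.

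Start from the $(L_0,s_0,1)$-scheme with $\mathcal F=\{[s_0]\}$, $Z^1=[s_0]$ and $Z^0=\emptyset$. Its advantage is $1$. Apply Lemma C.2 below with $u=u_J,u_{J-1},\dots,u_1$, in that order.

The step with $u_j$ multiplies $D/L$ by $u_j/4$. Its resulting ratio is $1/(K\prod_{i<j}(u_i/4))$, which is at most $u_j^{-57}$ by (7). The other two hypotheses of the lemma persist, because $u$ decreases and $s$ increases.

The final advantage is at least $1-\sum_j12/u_j\ge0.98$. The final parameters satisfy
$$D/L=1/K,\qquad L/s=(L_0/s_0)U_J^9\in(t/2,t],\qquad s=s_0U_J^2 .$$
Hence $2^{40}\le s\le KU_J^3\le Kt^{1/3}\le\sqrt t$ for large $t$. Lastly, $\ln|\mathcal F|\le s/u_1\le s$. ∎

### C.2 A Sparse Encoding of One Bit

The next lemma is a variant of Špalek's dual polynomial for OR [Špa08].

**Lemma C.1.** Let $A\ge2$ and $M\ge1$ be integers, and let $W=AM^2$. There are laws $\nu_0,\nu_1$ on subsets of $[W]$ such that:

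1. they have the same marginal on any $M$ coordinates;
2. $\nu_1(\emptyset)=0$ and $\nu_0(\emptyset)\ge1-7/A$;
3. both have expected size at most $4\sqrt M$.

*Proof.* Take the $M+1$ nodes $1$ and $Aj^2$ for $j\in[M]$. Lagrange interpolation gives $p(0)=\sum_x\ell_xp(x)$ for all polynomials $p$ of degree at most $M$, where $\ell_x=\prod_{x'\ne x}x'/(x'-x)$. We have $\ell_1>0$ and
$$|\ell_{Aj^2}|=\frac1{Aj^2-1}\prod_{i\in[M]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2\rho_j}{Aj^2-1}\le\frac{4\rho_j}{Aj^2},\qquad\rho_j=\frac{\binom{2M}{M+j}}{\binom{2M}M}.$$
Here $\rho_j\le1$. Also $\sum_{j\ge1}\rho_j\le\sqrt M$, because $\binom{2M}M\ge4^M/(2\sqrt M)$.

Under $\nu_1$, choose the size $x$ with probability proportional to $(\ell_x)_+$. Under $\nu_0$, give size $0$ weight $1$ and size $x$ weight $(-\ell_x)_+$. In both cases, pick a uniform set of the chosen size.

By the interpolation identity, the two weightings have the same total, which is at least $1$, and the same first $M$ moments. The probability of a pattern on $M$ coordinates is a polynomial of degree at most $M$ in the size. This proves item 1.

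Under $\nu_0$, the set is nonempty with probability at most $\sum_j4/(Aj^2)\le7/A$. Its mean size is at most $4\sum_j\rho_j\le4\sqrt M$. The mean under $\nu_1$ is the same. ∎

### C.3 The Amplification Step

**Lemma C.2.** Let $u\ge2^{10}$ be a power of two. Take an $(L,s,D)$-scheme with $s\ge u^2$ and $\ln|\mathcal F|\le s/u$. Put
$$L'=u^{11}L,\qquad s'=u^2s,\qquad D'=u^{12}D/4,$$
and assume $D'/L'\le u^{-57}$. Then there is an $(L',s',D')$-scheme with $\ln|\mathcal F'|\le s'/u$ whose advantage is smaller by at most $12/u$.

*Proof.* Use Lemma C.1 with $A=u^2$ and $M=u^{12}$, so that $W=u^{26}$. Let $b=u^2$.

*Construction.* For $i\in[L]$, $w\in[W]$ and $l\in[b]$, choose $\pi(i,w,l)\in[L']$ independently and uniformly. Let $\pi(i,w)$ be the set of these $b$ positions. The new certificates are
$$\bigcup_{i\in F}\pi(i,w_i),\qquad F\in\mathcal F,\quad w\in[W]^F.$$
Each has size at most $s'$. The number of pairs $(F,w)$ is at most $e^{s/u}W^s\le e^{su}=e^{s'/u}$. Write $a'$ for the new score.

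Given $Z\subseteq[L]$, draw independent sets $O_i\subseteq[W]$, from $\nu_1$ if $i\in Z$ and from $\nu_0$ otherwise. Encode $Z$ as
$$Y=\bigcup_{i\in[L]}\ \bigcup_{w\in O_i}\pi(i,w).$$
Let $Y^0,Y^1$ be the encodings of $Z^0,Z^1$. We show that some fixed $\pi$ works.

*Indistinguishability.* Call $i$ *heavy* for $E\subseteq[L']$ if at least $M$ of the $Wb$ values $\pi(i,\cdot,\cdot)$ lie in $E$. Let $x=D'/L'$. The probability that some $E$ of size $D'$ has at least $D$ heavy indices is at most
$$\binom{L'}{D'}\binom LD(Wbx)^{MD}.$$

The first binomial is at most $(e/x)^{MD/4}$. Since $L/D=u/(4x)$ and $u\le1/x$, the second is at most $(e/x)^{2D}\le(e/x)^{MD/4}$. The whole expression is therefore at most $(eu^{56}x)^{MD/2}\le1/4$.

Suppose that no such $E$ exists, and let $|E|<D'$. Then $E$ has fewer than $D$ heavy indices. The set $Y\cap E$ is determined by the bits $\mathbf 1[w\in O_i]$ for which $\pi(i,w)$ meets $E$.

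An index $i$ that is not heavy contributes fewer than $M$ such bits. By Lemma C.1, their law does not depend on whether $i\in Z$. So the conditional law of $Y\cap E$ depends on fewer than $D$ coordinates of $Z$. Hence $Y^0\cap E$ and $Y^1\cap E$ have the same law.

*The score does not drop much.* Fix $Z$ and the sets $O_i$, and let $F$ attain $a(Z)$. For each $i\in F\cap Z$, pick $w_i$ in the nonempty set $O_i$.

The resulting $b\,a(Z)$ positions lie in $Y$ and in one new certificate. Over the choice of $\pi$, the expected number of equal pairs among them is at most $s'^2/L'\le s'/u$. Thus
$$\mathbb E\,(b\,a(Z)-a'(Y))_+\le s'/u.\tag{8}$$

*The score does not rise much.* Fix $Z$. The certificate given by $(F,w)$ meets $Y$ in at most
$$b|F\cap Z|+b\cdot\#\{i\in F\setminus Z:O_i\ne\emptyset\}+\#\{(i,l):i\in F,\ O_i=\emptyset,\ \pi(i,w_i,l)\in Y\}$$
positions. We bound the two counts.

The first count is dominated by $\mathrm{Bin}(s,7/u^2)$. It reaches $s/u$ with probability at most $(7e/u)^{s/u}\le e^{-2s/u}$. A union bound over $\mathcal F$ gives failure probability at most $e^{-s/u}\le1/u$.

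For the second count, note that $\mathbb E\sum_i|O_i|\le4u^6L$. Except with probability $1/u$, this sum is at most $4u^7L$, and then $|Y|\le4L'/u^2$. Condition on such sets $O_i$, and on the values of $\pi$ at all indices $i$ with $O_i\ne\emptyset$. This fixes $Y$, and the remaining values of $\pi$ are still independent and uniform.

So the second count is dominated by $\mathrm{Bin}(s',4/u^2)$. It reaches $s'/u$ with probability at most $e^{-2s'/u}$. A union bound over $(F,w)$ gives failure probability at most $1/u$.

Altogether, $a'(Y)\le b\,a(Z)+2s'/u$ except with probability $3/u$. Since $a'(Y)\le s'$ always,
$$\mathbb E\,(a'(Y)-b\,a(Z))_+\le5s'/u.\tag{9}$$

*Fixing $\pi$.* Apply (8) to $Z^1$ and (9) to $Z^0$. By Markov's inequality, with probability at least $1/2$ over $\pi$, the two conditional expectations sum to at most $12s'/u$. Indistinguishability holds with probability at least $3/4$. Some $\pi$ has both properties, and for it the advantage drops by at most $12/u$. ∎

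## D Correctness of the Sketch

*Proof of Theorem 4.3.* We obtain error $O_z(\epsilon)$ and rescale $\epsilon$ at the end.

*One random map.* Fix a scale $r$. Draw independent $g_i\sim N(0,I_d)$ and uniform $\phi_i\in[0,2\pi]$ for $i\in[m]$. Put $\omega_i(x)=\cos(\langle g_i,x\rangle/r+\phi_i)$ and $h_i(x)=\mathrm{sgn}\,\omega_i(x)$. For a center $c$, define
$$\ell(x,c)=\frac1m\sum_i\big(|\omega_i(c)|-h_i(x)\,\omega_i(c)\big).$$
This quantity depends on $x$ only through $h(x)$.

Let $\rho=\|x-c\|/r$. Averaging first over $\phi_i$ and then over $g_i$ shows that each summand has mean $\mu(\rho)=\frac2\pi(1-e^{-\rho^2/2})$. Each summand lies in $[0,2]$. It is also at most $2|\langle g_i,x-c\rangle|/r$, because it vanishes when $\omega_i(x)$ and $\omega_i(c)$ have the same sign.

Let $\mu_0>0.2$ be the midpoint of $\mu(1/(1+\epsilon))$ and $\mu(1)$. These two values differ by $\Omega(\epsilon)$. Say that $h$ *separates* $x$ from $c$ if
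$$\ell(x,c)>\mu_0\quad\text{and}\quad\frac1m\sum_i\|g_i\|\le2\sqrt d .$$
The second condition fails with probability at most $e^{-md/2}$, by Gaussian concentration. For $m=\Theta(\epsilon^{-2}\log(k/\epsilon))$, the probability of separation is:

- at least $1-\epsilon^4/k$ if $\rho\ge1$, by Hoeffding's inequality;
- at most $\min\{\epsilon^4,O_z(\rho^{2z+2})\}=O_z(\epsilon^2\rho^{z+1})$ if $\rho\le1/(1+\epsilon)$, by Hoeffding's inequality and by Markov's inequality for the $(2z+2)$-th moment;
- zero if $\rho\le1/(20\sqrt d)$, since the second condition forces $\ell(x,c)\le4\sqrt d\rho\le0.2$.

*Fixing the maps.* Let $\zeta=\epsilon^2/(k(20\sqrt d)^{z+1})$. At each scale, draw $O(\zeta^{-2}\log|G|)$ independent maps. By Hoeffding's inequality and a union bound, some outcome makes every separation frequency $\zeta$-close to its probability, for all $x,c\in G$. Fix such a list.

The frequency is then at least $1-2\epsilon^2/k$ for $\rho\ge1$. It is $O_z(\epsilon^2\rho^{z+1})$ for $\rho\le1/(1+\epsilon)$, since it is either zero or we have $\zeta\le\epsilon^2\rho^{z+1}$.

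*Estimating the cost.* Let $p_j(x,C)$ be the fraction of maps at scale $r_j$ that separate $x$ from every $c\in C$. With $r_{-1}=0$, put
$$\mathrm{est}(x,C)=\sum_{j\ge0}(r_j^z-r_{j-1}^z)\,p_j(x,C).$$
Let $R=\mathrm{dist}(x,C)$. If $R=0$, the estimate is $0$. Otherwise $R\ge1$, and:

- the scales $r_j\le R$ contribute at least $(1-2\epsilon^2)(R/(1+\epsilon))^z$, by a union bound over $C$;
- the scales $r_j<(1+\epsilon)R$ contribute at most $((1+\epsilon)R)^z$;
- the scales $r_j\ge(1+\epsilon)R$ contribute at most $\sum_jr_j^z\cdot O_z(\epsilon^2)(R/r_j)^{z+1}=O_z(\epsilon)R^z$.

Thus $\mathrm{est}(x,C)=(1\pm O_z(\epsilon))R^z$ for all $x$ and $C$.

The sum $\sum_{x\in U}\mathrm{est}(x,C)$ is a linear function of the counters. So any $U'$ with the same counters has the same costs as $U$, up to a factor $1\pm O_z(\epsilon)$. An $\epsilon$-coreset of $U'$, its optimal centers, and its suitably scaled optimal value solve the three tasks with error $O_z(\epsilon)$.

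There are $O(\epsilon^{-1}\log(d\Delta))$ scales and $2^m$ counters per map. This gives the stated size. ∎

## E Proof of the Static Result

*Proof of Theorem 5.2.* Index the $2k$ coordinates by literals, and represent each clause by its indicator vector. For an assignment $\sigma$, let $C_\sigma$ consist of the basis vectors of its $k$ true literals.

A satisfied clause has squared distance $t-1$ from $C_\sigma$. A violated clause has squared distance $t+1$. Put $\Lambda=(t+1)^{z/2}$. Each clause costs between $1$ and $\Lambda$, and violating it adds at least $\Lambda/(t+1)$.

Define the *summary* of a formula as the coreset that the algorithm outputs, with weights rounded down to integers. Every weight is at most $2n\Lambda$, so the summary can be encoded in $S=O(k^A\log k)=o(n)$ bits. It gives the cost of each $C_\sigma$ within $\epsilon n\Lambda+k^A\Lambda=(\epsilon+o(1))n\Lambda$.

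Call a formula *good* if every assignment violates at least $\frac34 2^{-t}n$ clauses. Since $n\ge k^2$, Hoeffding's inequality and a union bound show that a random formula is good with probability $1-o(1)$. Hence some summary $Q^*$ is shared by a set $\mathcal A$ of good formulas of probability at least $2^{-S-1}$.

The refuter has $Q^*$ wired in. On input $\Phi$, it guesses a formula $\Phi'$ that differs from $\Phi$ in at most $\frac14 2^{-t}n$ clauses. It accepts if $\Phi'$ has summary $Q^*$. Its size is $\mathrm{poly}(T(k))$.

*Random formulas are accepted.* The Hamming distance from $\Phi$ to $\mathcal A$, counted in clauses, is zero with probability at least $2^{-S-1}$. By McDiarmid's inequality, its mean is $O(\sqrt{n(S+1)})=o(n)$. By the same inequality, it is at most $\frac14 2^{-t}n$ with probability $1-o(1)$.

*Satisfiable formulas are rejected.* Suppose that $\sigma$ satisfies an accepted formula $\Phi$, with witness $\Phi'$. Then $\sigma$ violates at most $\frac14 2^{-t}n$ clauses of $\Phi'$. It violates at least $\frac34 2^{-t}n$ clauses of any $\Phi^*\in\mathcal A$.

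So the costs of $C_\sigma$ on $\Phi'$ and $\Phi^*$ differ by at least $2^{-t}n\Lambda/(2(t+1))=2.5\,\epsilon n\Lambda$. Their common summary limits the difference to $(2\epsilon+o(1))n\Lambda$. This is a contradiction for large $k$. ∎
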